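# Far Enough Apart: A Sharp Center-Distance Threshold for Coarse-to-Fine Transfer on the Hypersphere

Claude

*Autonomous unpublished manuscript*

## Abstract

Losses that prevent class collapse are meant to keep unlabeled subclasses, or *strata*, distinguishable. One account of their success bounds transfer error by the distances between strata centers. We study the strongest guarantee that such an account can give. Consider $C$ equally likely strata on a unit sphere of any dimension, with centers pairwise at least $\delta$ apart. The worst-case accuracy of the best linear probe, with biases and unconstrained weights, has a threshold at $\delta=1/\sqrt2$. Above it, the accuracy is at least $1-1/(2\delta^2)$ for every $C$, and this bound is attained for infinitely many $\delta$. At the threshold and on an interval below it, the worst-case accuracy is $\Theta(C^{-1/2})$. For $1\le\delta\le\sqrt2$, we find the exact limit of the worst-case accuracy as $C\to\infty$, and we show that the worst-case cross-entropy is $(1-\delta/\sqrt2+o(1))\log C$. Nonlinear classifiers improve none of these guarantees. For $\delta\le2-\sqrt2$ our accuracy bounds do not match, and we relate this gap to sphere packing.

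## 1 Introduction

Supervised contrastive training can send a whole class to one point, erasing the strata inside it. *The Details Matter* (Anonymous; henceforth TDM) proposes a loss $L_{spread}$ against this collapse and explains its benefit in two steps. First, the loss should keep the mean embeddings, or *centers*, of different strata apart. Second, distant centers should give low error when a linear probe is trained on stratum labels.

Lemmas 1 and 2 of TDM address the second step. They contain an unspecified constant, so they do not say how much distance is enough. Bounds from the neural collapse literature add one term per competing label (Galanti et al., 2022; Luthra et al., 2026), and can become vacuous when there are many strata. We ask how far any bound based on center separation can go.

In Section 3, we show that linear probes match arbitrary classifiers in the worst case over embeddings with given centers. We then construct embeddings whose centers are far apart although a single embedded point leaves its stratum ambiguous.

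In Section 4, we prove guarantees that match these examples. For $C$ equally likely strata on the unit sphere, with centers at least $\delta$ apart, the results are as follows.

- **Accuracy.** A positive guarantee independent of $C$ and of the dimension exists if and only if $\delta>1/\sqrt2$. For $2-\sqrt2<\delta\le1/\sqrt2$, the best guarantee has order $C^{-1/2}$.
- **Cross-entropy.** This is the generalization error used in TDM. It has no bound independent of $C$ for any $\delta<\sqrt2$. For $1\le\delta\le\sqrt2$ we find the exact coefficient of $\log C$. The proof uses a sparse approximation lemma in which vectors have unequal costs.
- **The original task.** With $K$ balanced classes, separation guarantees that some classifier beats chance if and only if $\delta^2>K/(2(K-1))$.

We also show that, when the supervised weight in $L_{spread}$ is at most $1/3$, bad embeddings at the threshold can nearly minimize the large-batch loss. Section 5 describes what remains open, and Section 6 discusses related work. Proofs are in the appendix.

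## 2 Background

### 2.1 Data Setup

An encoder $f$ maps inputs to the unit sphere $\mathbb S^{d-1}$. Write $X=f(x)$, and let $Z\in[C]$ be the stratum of $x$. As in TDM's transfer task, $Z$ is uniform. We call any such pair $(X,Z)$ an *embedding*. The dimension $d$ is arbitrary and may grow with $C$.

Let $P_z$ be the law of $X$ given $Z=z$, and let $P$ be the law of $X$. The center of stratum $z$ is $\mu_z=\mathbb E[X\mid Z=z]$. An embedding is *$\delta$-separated* if $\|\mu_z-\mu_{z'}\|\ge\delta$ whenever $z\ne z'$. We take $0<\delta\le\sqrt2$, since larger separation forces $C$ to be bounded (Lemma 3). Asymptotic statements are for fixed $\delta$ and $C\to\infty$.

### 2.2 End Model

A *linear probe* has scores $s_z(X)=W_z\cdot X+b_z$. Its accuracy is the probability that the top score belongs to $Z$, with ties broken by index. Its cross-entropy is $\mathbb E[\log\sum_z e^{s_z(X)}-s_Z(X)]$. All quantities are at the population level.

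TDM takes $b_z=0$ and $\|W_z\|\le1$, which forces cross-entropy at least $\log C-2$ on every embedding. We remove both restrictions. The best guarantees that separation can provide are then

$$A_C(\delta)=\inf_{(X,Z)}\ \sup_{W,b}\ \text{accuracy},\qquad H_C(\delta)=\sup_{(X,Z)}\ \inf_{W,b}\ \text{cross-entropy},$$

where $(X,Z)$ ranges over $\delta$-separated embeddings with $C$ strata.

Let $\eta_z=\Pr(Z=z\mid X)$. Among all classifiers, the best accuracy is the Bayes accuracy $\mathbb E\max_z\eta_z$, and the best cross-entropy is $H(Z\mid X)$.

## 3 Method

We first explain which probes to use (Section 3.1), and then construct the hard embeddings (Section 3.2). The vectors $e_i$ are orthonormal throughout.

### 3.1 Theoretical Motivation

TDM analyzes the mean classifier, $W_z=\mu_z$ and $b_z=0$. It can fail at large separation.

**Observation 1.** *If $\delta^2<\sqrt5-1$ and $C\ge3$, the mean classifier has accuracy $2/C$ on some $\delta$-separated embedding.*

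To see this, put $r=\delta/\sqrt2$. Place two strata at the points $\pm e_0$, and let each other stratum be uniform on $re_z\pm\sqrt{1-r^2}\,e_0$. The centers are $\delta$-separated. Since $\sqrt{1-r^2}>r^2$, one of the first two strata always has the top score.

The best linear probe has no such defect.

**Lemma 1.** *For any embedding, the best linear accuracy is at least the infimum of the Bayes accuracy over embeddings with the same centers. The best linear cross-entropy equals $H(Z'\mid X')$ for some embedding $(X',Z')$ with the same centers.*

Consequently, $A_C$ and $H_C$ do not change if arbitrary classifiers are allowed.

### 3.2 Embeddings with Distant Centers

**Example 1 (grid).** Let $v_1,\dots,v_L$ be unit vectors forming a regular simplex, so $\|v_a-v_b\|^2=2L/(L-1)$ for $a\neq b$. Stratum $(a,b)\in[L]^2$ is uniform on the two points $(v_a,0)$ and $(0,v_b)$. The centers $(v_a,v_b)/2$ have squared separation $L/(2(L-1))\le1$. Each point leaves $L$ equally likely strata, so the Bayes accuracy is $1/L$.

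Centers in orthogonal copies of this example are at distance $1$. The same separation and accuracy are therefore available whenever $L^2$ divides $C$.

**Example 2 (polynomials).** Let $\ell\ge2$, $n=2(\ell-1)$ and $C\ge n^\ell$. Choose a prime $Q\in[C^{1/\ell},2C^{1/\ell}]$. The strata are any $C$ polynomials over $\mathbb F_Q$ of degree less than $\ell$. Stratum $z$ is uniform on the vectors $e_{(i,z(i))}$, $i=1,\dots,n$.

Two polynomials disagree in at least $n/2$ of these places, so the squared separation is at least $1/n$. There are at most $nQ$ points, and each point–stratum pair has probability at most $1/(nC)$. Hence

$$\text{Bayes accuracy}\le Q/C,\qquad I(X;Z)\le\log(nQ)-\log n=\log Q.$$

Logarithmic dimension nearly suffices. Replace the basis by distinct unit vectors whose inner products are at most $\epsilon$ in absolute value. These exist in dimension $O(\epsilon^{-2}\log C)$. The posteriors stay the same, and squared center distances change by at most $4\epsilon$.

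**Example 3 (blends).** With probability $\theta$, let $X=e_Z$. Otherwise let $X=(e_Z+e_{Z'})/\sqrt2$, where $Z'$ is uniform among the other strata. The separation is $\sqrt2\,\theta+(1-\theta)\frac{C-2}{C-1}$, and the Bayes accuracy is $(1+\theta)/2$.

**Example 4 (erasure).** With probability $\delta/\sqrt2$, let $X=e_Z$. Otherwise let $X=e_0$. The separation is $\delta$, and $H(Z\mid X)=(1-\delta/\sqrt2)\log C$.

## 4 Theoretical Analysis

Section 4.1 identifies ranges in which these examples are the worst possible. Section 4.2 applies the results to contrastive learning.

### 4.1 Optimal Guarantees for Coarse-to-Fine Transfer

**Theorem 1 (accuracy).**

1. *If $\delta>1/\sqrt2$, then for every $C$,*
$$A_C(\delta)\ge1-\frac1{2\delta^2}.$$
*Equality holds if $\delta^2=L/(2(L-1))$ for an integer $L\ge2$ and $L^2$ divides $C$.*
2. *If $2-\sqrt2<\delta\le1/\sqrt2$, then $A_C(\delta)=\Theta(C^{-1/2})$.*
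3. *For any $\delta\le1/\sqrt2$, put $k=\lfloor(\sqrt2/\delta-1)^2\rfloor+1$ and $\ell=\lfloor1/(2\delta^2)\rfloor+1$. There is $c_\delta>0$ such that, for large $C$,*
$$c_\delta\,C^{-1+1/k}\le A_C(\delta)\le2\,C^{-1+1/\ell}.$$
*Here $1/k\ge\delta^2/2$ and $1/\ell\le2\delta^2$.*
4. *If $1\le\delta\le\sqrt2$, then*
$$\lim_{C\to\infty}A_C(\delta)=\frac{\delta+\sqrt2-2}{2\sqrt2-2}.$$

For example, separation $\sqrt3/2$ guarantees accuracy $1/3$ for any number of strata, and nine strata already show that this is best possible.

**Theorem 2 (cross-entropy).** *If $1\le\delta\le\sqrt2$, then*

$$H_C(\delta)=\Big(1-\frac{\delta}{\sqrt2}+o(1)\Big)\log C.$$

*For every $0<\delta\le\sqrt2$,*

$$1-\min\Big\{\frac\delta{\sqrt2},\,2\delta^2\Big\}-o(1)\ \le\ \frac{H_C(\delta)}{\log C}\ \le\ 1-\frac{\delta^2}2+o(1).$$

Thus erasure is asymptotically the worst case when $\delta\ge1$. It is not the worst case when $\delta<1/(2\sqrt2)$.

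The exact coefficient is harder to obtain than the accuracy threshold, because points of one stratum can carry very different amounts of information. We treat that information as a cost and use the following lemma.

**Lemma 2 (approximation within a budget).** *Let $0.7\le R<1$. Let unit vectors $x_1,\dots,x_N$ have mean $\mu$ and costs $c_i\in[0,1]$, with average cost less than $R$. Then some $J\subseteq[N]$ satisfies*

$$\sum_{i\in J}c_i<1\qquad\text{and}\qquad\operatorname{dist}\big(\mu,\operatorname{span}\{x_i:i\in J\}\big)\le R.$$

### 4.2 Implications

**Concentrated classes.** The strata of one class may occupy a small part of the sphere. The guarantee adapts to this. Let $v_b=\mathbb E\|\mu_Z-\mathbb EX\|^2$ and $v_w=\mathbb E\|X-\mu_Z\|^2$ be the variances between and within strata.

**Corollary 1.** *On a $\delta$-separated embedding, the infimum of the classification error over linear probes is at most*

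$$\frac{2v_bv_w}{(v_b+v_w)\,\delta^2}\ \le\ \frac{v_b+v_w}{2\delta^2}.$$

Inside a class of total variance $s^2$, separation above $s/\sqrt2$ therefore gives a positive guarantee for any number of strata.

**The original task.** Suppose that the strata are divided among $K\ge2$ equally likely classes, and let $Y$ be the class of $Z$.

**Theorem 3.** *If centers of strata in different classes are at least $\delta$ apart, the Bayes accuracy for $Y$ is at least $1-1/(2\delta^2)$. This exceeds $1/K$ when $\delta^2>K/(2(K-1))$. For $\delta^2=K/(2(K-1))$, there is a $\delta$-separated embedding in which $X$ is independent of $Y$.*

The positive part of Theorem 3 concerns arbitrary classifiers. We make no claim about linear probes for $Y$.

**Training with $L_{spread}$.** Theorem 1 of TDM gives the large-batch limit of its loss, with weight $\alpha$ and temperature $\tau$:

$$L^\infty_{spread}=-\frac\alpha\tau\mathbb E[X\cdot X^+]-\frac{1-\alpha}\tau\mathbb E[X\cdot X^{aug}]+(1-\alpha)\,\mathbb E\log\mathbb E_{X^+}e^{X\cdot X^+/\tau}+\alpha\,\mathbb E\log\mathbb E_{X^-}e^{X\cdot X^-/\tau}.$$

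Here $X^+$ is a fresh point from the anchor's class, $X^-$ is one from the other classes, and $X^{aug}$ embeds an augmentation of the anchor. A nearly optimal value does not exclude bad embeddings.

**Proposition 1.** *Let $0\le\alpha\le(K-1)/(2K-1)$, and let $Q\ge2$ be an integer. There are a data distribution with $Q^2$ disjoint strata per class and trivial augmentations, and an encoder into dimension $2KQ$, such that:*

- *$L^\infty_{spread}$ is within $e^{1/\tau}/(2Q)$ of its infimum;*
- *the classes are linearly separable, and the embedding is $1/\sqrt2$-separated;*
- *no classifier on the embedding predicts the stratum with accuracy above $1/Q$.*

This range includes $\alpha=0.25$, which TDM uses in three of its four transfer experiments.

## 5 Remaining Gaps

We have not determined the accuracy exponent for $\delta\le2-\sqrt2\approx0.586$, or the cross-entropy coefficient for $\delta<1$. On $(1/\sqrt2,1)$, we prove that the accuracy bound is attained only at the values listed in Theorem 1.

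Example 2 shows that the rate $C^{-1/2}$ fails for $\delta\le1/2$. Extending it down to $1/2$ would have a consequence for the optimal density $\Delta_n$ of sphere packings in $\mathbb R^n$.

**Proposition 2.** *If $A_C(\delta)\ge C^{-1/2-o(1)}$ for some $\delta\le1/\sqrt2$, then $\Delta_n\le(3\sqrt3\,\delta/4+o(1))^n$.*

As $\delta\downarrow1/2$, this base tends to $0.6495\ldots$. That is below the base $0.660\ldots$ of Kabatiansky & Levenshtein (1978). It is also below the limit $\sqrt{e/(2\pi)}=0.6577\ldots$ of the Cohn–Elkies linear program (OpenAI, 2026), which was passed only recently (Zubrilina, 2026).

## 6 Related Work and Discussion

On **class collapse**, Chen et al. (2022) show that $L_{spread}$ is invariant under permutations within a class, so spread need not separate strata. They also bound transfer error for two subclasses using spread and subclass concentration. Xue et al. (2023) and Lee et al. (2025) study when collapse occurs. We grant that the centers are separated and ask what follows.

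On **geometric transfer bounds**, the closest results are those of Galanti et al. (2022) and Luthra et al. (2026). They sum variance-to-distance ratios over competing labels. They also handle finite samples, which we do not, and the directional bound of Luthra et al. uses covariance information that we do not assume. Corollary 1 has no sum over competitors. In Example 1, each of a stratum's $2(L-1)$ nearest neighbors contributes $1$ to the directional error bound, whereas Corollary 1 is exact.

Several **tools** are borrowed.

- The duality in Lemma 1 is generalized maximum entropy (Grünwald & Dawid, 2004; Farnia & Tse, 2016; Mazuelas et al., 2020). We round its randomized classifier to a linear probe with exponential clocks (Buchbinder et al., 2013).
- Lemma 3 is the calculation behind Rankin's bound (1955) and the Johnson bound.
- Averaging samples is Maurey's method (see Carl, 1985). That method and Sudakov's inequality already account for the order $\delta^2$ in the exponents. Our contribution is the threshold and the matching bounds.
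- Passing from $k$ samples to one is subadditivity of maximal leakage (Issa et al., 2020).
- Example 2 uses the one-hot Reed–Solomon codes of Kautz & Singleton (1964).
- The interval shift in the proof of Lemma 2 is the grouping device of Fernandez de la Vega & Lueker (1981).

## 7 Conclusion

For equally likely strata on the unit sphere, center separation guarantees a fixed positive transfer accuracy exactly when it exceeds $1/\sqrt2$. No separation below $\sqrt2$ keeps the worst-case cross-entropy bounded as the number of strata grows. Stronger explanations of transfer must use more about an embedding than the minimum distance between its centers.

## References

Anonymous. The details matter: Preventing class collapse in supervised contrastive learning. Manuscript under double-blind review.

N. Buchbinder, J. Naor, R. Schwartz. Simplex partitioning via exponential clocks and the multiway cut problem. *STOC*, 2013.

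B. Carl. Inequalities of Bernstein–Jackson-type and the degree of compactness of operators in Banach spaces. *Ann. Inst. Fourier*, 1985.

M. Chen, D. Fu, A. Narayan, M. Zhang, Z. Song, K. Fatahalian, C. Ré. Perfectly balanced: Improving transfer and robustness of supervised contrastive learning. arXiv:2204.07596, 2022.

H. Cohn, Y. Zhao. Sphere packing bounds via spherical codes. *Duke Math. J.*, 2014.

F. Farnia, D. Tse. A minimax approach to supervised learning. *NeurIPS*, 2016.

W. Fernandez de la Vega, G. Lueker. Bin packing can be solved within $1+\epsilon$ in linear time. *Combinatorica*, 1981.

T. Galanti, A. György, M. Hutter. On the role of neural collapse in transfer learning. *ICLR*, 2022.

P. Grünwald, A. P. Dawid. Game theory, maximum entropy, minimum discrepancy and robust Bayesian decision theory. *Ann. Statist.*, 2004.

I. Issa, A. Wagner, S. Kamath. An operational approach to information leakage. *IEEE Trans. Inf. Theory*, 2020.

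G. Kabatiansky, V. Levenshtein. Bounds for packings on a sphere and in space. *Probl. Inf. Transm.*, 1978.

W. Kautz, R. Singleton. Nonrandom binary superimposed codes. *IEEE Trans. Inf. Theory*, 1964.

C. Lee, J. Oh, K. Lee, J. Sohn. A theoretical framework for preventing class collapse in supervised contrastive learning. arXiv:2503.08203, 2025.

A. Luthra, Y. Salunkhe, T. Galanti. Directional neural collapse explains few-shot transfer in self-supervised learning. arXiv:2603.03530, 2026.

S. Mazuelas, A. Zanoni, A. Pérez. Minimax classification with 0-1 loss and performance guarantees. *NeurIPS*, 2020.

OpenAI. *Ten advances in mathematics and theoretical computer science*, Chapter 1. 2026.

R. Rankin. The closest packing of spherical caps in $n$ dimensions. *Proc. Glasgow Math. Assoc.*, 1955.

M. Sion. On general minimax theorems. *Pacific J. Math.*, 1958.

R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

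Y. Xue, S. Joshi, E. Gan, P.-Y. Chen, B. Mirzasoleiman. Which features are learnt by contrastive learning? arXiv:2305.16536, 2023.

N. Zubrilina. Beyond Cohn–Elkies. arXiv:2612.31342, 2026.

## A Proofs

Throughout, $\rho=\delta/\sqrt2$ and $g_z=dP_z/dP$.

**Lemma 3.** *Let the points $\mu_z$ be pairwise at least $\delta$ apart. For every probability vector $\eta$ and every point $v$,*

$$\sum_z\eta_z\|\mu_z-v\|^2\ \ge\ \rho^2(1-\|\eta\|^2)\ \ge\ \rho^2(1-\max_z\eta_z).$$

*In particular, a ball of radius $R<\rho$ contains at most $\rho^2/(\rho^2-R^2)$ of the points.*

*Proof.* The left side is at least the variance $\frac12\sum_{z,z'}\eta_z\eta_{z'}\|\mu_z-\mu_{z'}\|^2$, which gives the first inequality. The second follows from $\|\eta\|^2\le\max_z\eta_z$. For the last claim, take $\eta$ uniform on the points in the ball. ∎

### A.1 Proof of Lemma 1

**Accuracy.** Let $a>0$ be smaller than the infimum in the statement. In $(\mathbb R^{1+d})^C$, define the compact convex set

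$$\mathcal K=\operatorname{conv}\big\{(\mathbf 1\{z\in S\}\,(1,x))_{z\in[C]}:\ S\subseteq[C],\ x\in\mathbb S^{d-1}\big\}$$

and the point $u=C^{-1}((1,\mu_z))_{z\in[C]}$.

Suppose that $u/a\in\mathcal K$, with weights $w_j$ on generators $(S_j,x_j)$. For each $j$ and each $z\in S_j$, put mass $aw_j$ on $(x_j,z)$. This defines an embedding with the given centers. Every classifier on it has accuracy at most $\sum_jaw_j=a$, a contradiction.

A hyperplane therefore strictly separates $u$ from $a\mathcal K$. Equivalently, there are affine functions $s_z$ with

$$\mathbb E\,s_Z(X)>aM,\qquad M=\max_{x\in\mathbb S^{d-1}}\sum_z s_z(x)_+ .$$

We have $M>0$, since otherwise the left side would be nonpositive.

Draw independent standard exponential variables $E_z$, and use the linear probe with scores $s_z/E_z$. If $s_z(x)>0$, then $E_z/s_z(x)$ is exponential with rate $s_z(x)$. The probe then predicts $z$ at $x$ with probability

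$$\frac{s_z(x)}{\sum_{z'}s_{z'}(x)_+}\ge\frac{s_z(x)}M.$$

The lower bound $s_z(x)/M$ also holds trivially when $s_z(x)\le0$. The expected accuracy thus exceeds $a$, and so does the accuracy for some draw.

**Cross-entropy.** Let $\mathcal Q\subset L^2(P;\mathbb R^C)$ consist of the functions with values in the probability simplex. It is convex and weakly compact. For a probe $s$ and $q\in\mathcal Q$, put

$$F(s,q)=\mathbb E\Big[-\sum_zq_z(X)\log q_z(X)+\sum_zq_z(X)s_z(X)-s_Z(X)\Big].$$

The maximum over $q$ is attained at the softmax and equals the cross-entropy of $s$.

The function $F$ is affine and continuous in the parameters of $s$. It is concave and norm-continuous in $q$, hence weakly upper semicontinuous. Under these conditions, Sion's theorem (1958) gives $\inf_s\max_qF=\max_q\inf_sF$.

The inner infimum is $-\infty$ unless $\mathbb Eq_z(X)=1/C$ and $\mathbb E[q_z(X)X]=\mu_z/C$ for every $z$. Take a maximizing $q$ and draw $Z'$ from $q(X)$. Then $(X,Z')$ is an embedding with the same centers, and the common value is $H(Z'\mid X)$. ∎

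### A.2 Proof of Theorem 1

By Lemma 1, it suffices to bound Bayes accuracy.

**Parts 1–3.** For any integer $k\ge1$, draw $X_1,\dots,X_k$ independently from $P_Z$, and set $V=(X_1+\dots+X_k)/(k+\sqrt k)$. Splitting into squared bias and variance gives

$$\mathbb E\big[\|V-\mu_z\|^2\mid Z=z\big]=\frac{\|\mu_z\|^2}{(1+\sqrt k)^2}+\frac{1-\|\mu_z\|^2}{(1+\sqrt k)^2}=\frac1{(1+\sqrt k)^2}.\tag{1}$$

Let $a_k$ be the Bayes accuracy given all $k$ samples. Applying Lemma 3 to their posterior, with $v=V$, gives

$$a_k\ge\gamma_k:=1-\frac{2}{\delta^2(1+\sqrt k)^2}.$$

On the other hand,

$$Ca_k=\int\max_z\prod_{j=1}^kg_z(x_j)\,dP^{\otimes k}\le\Big(\int\max_zg_z\,dP\Big)^k=(Ca_1)^k.$$

Hence $A_C(\delta)\ge\gamma_k^{1/k}C^{-1+1/k}$ whenever $\gamma_k>0$.

Taking $k=1$ proves the bound in part 1, and Example 1 gives equality. The $k$ in part 3 has $\gamma_k>0$ and $k\le(\sqrt2/\delta-1)^2+1\le2/\delta^2$. The $\ell$ in part 3 satisfies $\ell-1\le1/(2\delta^2)<\ell$, so Example 2 gives the upper bound. Part 2 is the case $k=\ell=2$.

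**Part 4.** For the upper bound, use Example 3 with $\theta$ decreasing to $(\delta-1)/(\sqrt2-1)$. If $\delta=\sqrt2$, take $\theta=1$.

For the lower bound, let

$$h=\mathbb E[\|\mu_Z\|^2\mid X],\qquad \bar\mu=\mathbb E[\mu_Z\mid X],\qquad w=(h-\rho^2)_+.$$

Lemma 3 with $v=\bar\mu$ gives $\|\bar\mu\|^2\le w+\rho^2\|\eta\|^2$. Also,

$$\mathbb Eh=\mathbb E[X\cdot\mu_Z]=\mathbb E[X\cdot\bar\mu]\le\mathbb E\|\bar\mu\|.$$

By Lemma 3, at most $\sqrt C$ centers have squared norm at most $\rho^2-C^{-1/2}$. Jensen's inequality then gives $\mathbb E(\rho^2-h)_+\le\mathbb E(\rho^2-\|\mu_Z\|^2)_+\le2/\sqrt C$. Since $h-w=\rho^2-(\rho^2-h)_+$, we obtain

$$\rho^2-\frac2{\sqrt C}\ \le\ \mathbb E[h-w]\ \le\ \mathbb E\Big[\sqrt{w+\rho^2\|\eta\|^2}-w\Big].\tag{2}$$

Put $p=\max_z\eta_z$ and $\psi(p)=\sqrt2-1+(2-\sqrt2)p$. We claim that the last integrand is at most $\rho\psi(p)$.

- If $p\ge1/2$, then $\|\eta\|\le\sqrt{p^2+(1-p)^2}\le\psi(p)$, because the middle expression is convex and agrees with $\psi$ at $1/2$ and $1$. The number $y=\rho\psi(p)$ is at least $1/2$, so $\sqrt{w+y^2}\le y+w$.
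- If $p<1/2$, use $\|\eta\|^2\le p$ and $\sqrt t\le t/\delta+\delta/4$. Since $\delta\ge1$, the integrand is at most $\rho(p+\frac12)/\sqrt2$. This line meets $\rho\psi$ at $p=1/2$ and has larger slope, so it lies below $\rho\psi$ for $p<1/2$.

Since $\psi$ is affine, (2) yields $\psi(a_1)\ge\rho-O(C^{-1/2})$. Solving for $a_1$ proves the claim. ∎

### A.3 Proof of Lemma 2

Call $J$ *affordable* if its total cost is less than $1$, and suppose that no affordable set works. The empty set shows that $r=\|\mu\|>R$. With $y=\sqrt{r^2-R^2}$, we have

$$\mu\cdot V\le y\|V\|\quad\text{for every $V$ in the span of an affordable set.}\tag{3}$$

Sort the vectors by decreasing cost, and view them as step functions $x(t),c(t)$ on $(0,1)$, with steps of length $1/N$. Let $p$ be the measure of $\{c=1\}$, so $p<R$. Put $h=R-p$ and $q=1-R$. The hypothesis on costs becomes

$$\int_p^1c(t)\,dt<h.\tag{4}$$

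**Step 1: single vectors.** Every $x(t)$ with $t>p$ is affordable by itself. By (3), $r^2=\int_0^1\mu\cdot x(t)\,dt\le pr+(1-p)y$. Writing $u=y/r$, we get

$$R=r\sqrt{1-u^2}\le\big(p+(1-p)u\big)\sqrt{1-u^2}.$$

If $p\le1/2$, the right side is at most $\frac12(1+u)\sqrt{1-u^2}\le3\sqrt3/8<0.7$, which is impossible. The right side is also at most $p+(1-p)/2$. Therefore

$$p>1/2\qquad\text{and}\qquad h\le q.\tag{5}$$

**Step 2: sampling the cheap vectors.** Put $I_0=(p,R)$. Cut $(R,1)$ from left to right into intervals $I_1,\dots,I_n$ of length $h$, except that the last may be shorter. Choose independent uniform points $t_j\in I_j$ for $j\ge1$.

By monotonicity, $c(t_j)\le h^{-1}\int_{I_{j-1}}c$. By (4), the selected vectors always form an affordable set.

Let $V=\sum_{j\ge1}|I_j|\,x(t_j)$ and $b=\mathbb EV=\int_R^1x$. Write $\|b\|=sq$ with $0\le s\le1$, and let $b_j$ be the average of $x$ on $I_j$. Independence and Jensen's inequality give

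$$\mathbb E\|V-b\|^2=\sum_{j\ge1}|I_j|^2(1-\|b_j\|^2)\le h\sum_{j\ge1}|I_j|(1-\|b_j\|^2)\le hq(1-s^2).$$

Put $\Lambda=(\mathbb E\|V\|^2)^{1/2}$. Using $\|V\|\le q$ and (3), we have

$$\Lambda\le q,\qquad\Lambda^2\le s^2q^2+hq(1-s^2),\qquad\mu\cdot b\le y\Lambda.\tag{6}$$

**Step 3: combining the pieces.** Let $a=\int_p^Rx$. Then $\|a\|\le h$, and $\mu\cdot a\le yh$ by (3). Since $\mu-a-b=\int_0^px$,

$$p^2\ge\|\mu-a-b\|^2\ge R^2+y^2-2y(h+\Lambda)+\|a+b\|^2\ge R^2-(h+\Lambda)^2+(sq-h)_+^2.$$

Equivalently,

$$h(R+p)\le(h+\Lambda)^2-(sq-h)_+^2.\tag{7}$$

We bound the right side using (6).

- If $sq\ge h$, it equals $\Lambda^2-s^2q^2+2h(\Lambda+sq)$, which is at most $hq(3+2s-s^2)\le4hq$.
- If $sq<h$, put $\lambda=h/q$, which is at most $1$ by (5). The right side is at most $h^2+3hq+s^2q^2(1-\lambda)\le hq\big(3+\lambda(2-\lambda)\big)\le4hq$.

Thus $R+p\le4(1-R)\le1.2$. This contradicts $R\ge0.7$ and $p>1/2$. ∎

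### A.4 Proof of Theorem 2

Examples 2 and 4 give the lower bounds on $H_C$. For the upper bounds, Lemma 1 reduces the task to bounding

$$I(X;Z)=\log C-H(Z\mid X)=\frac1C\sum_z\mathrm{KL}(P_z\|P)$$

from below.

Suppose that $I(X;Z)\le\kappa\log C$ along a sequence of $\delta$-separated embeddings with $C\to\infty$. For $\kappa'>\kappa$, call $z$ *good* if $\mathrm{KL}(P_z\|P)\le\kappa'\log C$. By Markov's inequality, at least $(1-\kappa/\kappa')C$ strata are good. We must show that $\kappa\ge\rho^2$ always, and that $\kappa\ge\rho$ when $\delta\ge1$.

**General $\delta$.** Let $G$ be a standard Gaussian vector. For $\lambda>0$, the variational formula for relative entropy gives

$$\lambda\,G\cdot\mu_z\le\mathrm{KL}(P_z\|P)+\log\int e^{\lambda G\cdot x}\,dP(x).$$

By Jensen's inequality, the last term has expectation at most $\lambda^2/2$. Optimizing $\lambda$ gives

$$\mathbb E\max_{z\text{ good}}G\cdot\mu_z\le\sqrt{2\kappa'\log C}.$$

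The Sudakov–Fernique inequality states that centered Gaussian vectors with $\mathbb E(U_i-U_j)^2\ge\mathbb E(U_i'-U_j')^2$ for all $i,j$ satisfy $\mathbb E\max U_i\ge\mathbb E\max U'_i$ (Vershynin, 2018, Section 7.2). Comparison with independent $N(0,\rho^2)$ variables bounds the same expectation below by $(\rho-o(1))\sqrt{2\log C}$. Hence $\kappa'\ge\rho^2$ for every $\kappa'>\kappa$.

**The range $\delta\ge1$.** Here $\rho>0.7$. Suppose that $\kappa<\rho$. Choose constants $\kappa<\kappa'<R<\rho$ with $R\ge0.7$. Then choose a small $\epsilon>0$ with

$$\frac{\kappa'}{1-\epsilon}<R-2\epsilon,\qquad R+2\epsilon<\rho.$$

Define the cost

$$c_z(x)=\min\Big\{1,\ \frac{(\log g_z(x))_+}{(1-\epsilon)\log C}\Big\}.$$

Since $t\log(1/t)\le1/e$, we have $\mathbb E_{P_z}(\log g_z)_+\le\mathrm{KL}(P_z\|P)+1/e$. Thus $\mathbb E_{P_z}c_z\le R-2\epsilon$ for every good $z$ when $C$ is large.

Fix a good $z$, and draw $N=\lceil4/\epsilon^2\rceil$ independent points from $P_z$. By Chebyshev's inequality, with probability at least $1/2$, their mean is within $\epsilon$ of $\mu_z$ and their average cost is less than $R$. In that event Lemma 2 applies. There are $2^N$ index sets, so for some fixed $J\subseteq[N]$, the event

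$$\mathcal E_z=\Big\{\sum_{j\in J}c_z(x_j)<1,\quad\operatorname{dist}\big(\mu_z,\operatorname{span}\{x_j:j\in J\}\big)\le R+\epsilon\Big\}$$

has probability at least $2^{-N-1}$ under $P_z^{\otimes N}$.

This event depends only on the coordinates in $J$, and on it $\prod_{j\in J}g_z(x_j)\le C^{1-\epsilon}$. Changing measure in those coordinates gives

$$P^{\otimes N}(\mathcal E_z)\ge2^{-N-1}C^{-1+\epsilon}.$$

Now sum over good $z$. The expected number of centers within $R+\epsilon$ of the span of $N$ independent points from $P$ is $\Omega(C^\epsilon)$.

However, the unit ball of any subspace of dimension at most $N$ has an $\epsilon$-net with at most $(3/\epsilon)^N$ points. A center within $R+\epsilon$ of the subspace projects into that ball, so it is within $R+2\epsilon<\rho$ of a net point. Lemma 3 bounds the number of such centers independently of $C$ and $d$. This is a contradiction. ∎

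### A.5 Proofs for Sections 4.2 and 5

**Corollary 1.** Put $t=v_b/(v_b+v_w)$ and $V=tX+(1-t)\mathbb EX$. Then

$$\mathbb E\|\mu_Z-V\|^2=(1-t)^2v_b+t^2v_w=\frac{v_bv_w}{v_b+v_w}.$$

Lemma 3 gives the first bound for the Bayes error. Both $v_b$ and $v_w=1-\mathbb E\|\mu_Z\|^2$ depend only on the centers, so Lemma 1 transfers the bound to linear probes. The second inequality is $4v_bv_w\le(v_b+v_w)^2$. ∎

**Theorem 3.** Let $\pi$ be the posterior of $Y$ given $X$. In the proof of Lemma 3, keep only pairs of strata from different classes. This gives

$$\sum_z\eta_z\|\mu_z-X/2\|^2\ge\rho^2(1-\|\pi\|^2)\ge\rho^2(1-\max_y\pi_y).$$

By (1) with $k=1$, the left side has expectation $1/4$, which proves the bound.

For the last claim, take Example 1 with $L=K$, and give stratum $(a,b)$ the class $a+b \bmod K$. Given $X$, one of $a,b$ is known and the other is uniform. Hence $Y$ is uniform given $X$. ∎

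**Proposition 1.** For any encoder, let $M_1,\dots,M_K$ be the class means, and put $S=K^{-1}\sum_y\|M_y\|^2$. Then

$$\mathbb E[X\cdot X^+]=S,\qquad\mathbb E[X\cdot X^-]=\frac{\|\sum_yM_y\|^2-KS}{K(K-1)}\ge-\frac S{K-1}.$$

Applying Jensen's inequality to both logarithmic terms gives

$$L^\infty_{spread}\ge-\frac{1-\alpha}\tau+\frac S\tau\Big(1-2\alpha-\frac\alpha{K-1}\Big)\ge-\frac{1-\alpha}\tau.$$

Now let the input $(y,a_1,a_2,i)$ be uniform on $[K]\times[Q]^2\times\{1,2\}$. Its class is $y$ and its stratum is $(y,a_1,a_2)$. Encode it as $e_{(y,i,a_i)}$.

The classes lie in orthogonal coordinate blocks and are linearly separable. The squared separation is $1/2$. Each embedded point leaves $Q$ equally likely strata. Finally, each class is uniform on $2Q$ orthonormal vectors, so

$$L^\infty_{spread}=-\frac{\alpha}{2Q\tau}-\frac{1-\alpha}\tau+(1-\alpha)\log\Big(1+\frac{e^{1/\tau}-1}{2Q}\Big)\le-\frac{1-\alpha}\tau+\frac{e^{1/\tau}}{2Q}.\qquad∎$$

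**Proposition 2.** Take a largest set $u_1,\dots,u_C\in\mathbb S^n$ with pairwise distances at least $\sqrt3\,\delta$. Then $C\ge n+1$, since an orthonormal basis qualifies. Let $P_z$ be uniform on the cap $\{x:x\cdot u_z\ge1/\sqrt3\}$. The centers are $ru_z$ for a common $r\ge1/\sqrt3$, so they are $\delta$-separated.

Each cap has normalized area $\omega=(2/3)^{n/2+o(n)}$. Each $P_z$ has density at most $1/\omega$ with respect to the uniform measure, so the Bayes accuracy is at most $1/(C\omega)$. The hypothesis therefore gives $C\le(3/2)^{n+o(n)}$.

If $M(n+1,\theta)$ is the largest size of a code on $\mathbb S^n$ with minimum angle $\theta\in(0,\pi]$, then $\Delta_n\le\sin^n(\theta/2)\,M(n+1,\theta)$ (Kabatiansky & Levenshtein, 1978; see Cohn & Zhao, 2014, Section 2). Here $\sin(\theta/2)=\sqrt3\,\delta/2$, which gives the claim. ∎
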